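\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{On the mixtures and interactions needed to sample binary data
with every feasible mean and correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary families whose conditionals are generalized linear models do not attain every
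feasible mean and correlation. We determine how much they must be enlarged to match all
strictly feasible moments exactly as the dimension $d$ grows. For predictors of fixed
degree $k\geq1$, the necessary and sufficient number of mixture components has order
$d^2/(\log d)^k$, even if each component may choose its links and its order of the
variables. Mixtures of Gaussian copula distributions need $(1/4+o(1))d^2$ components.
Without mixing, and for a given link, the necessary and sufficient degree is
$(2+o(1))\log_2d$, even if the order is adapted to the target.
\end{abstract}

\section{Introduction}
Simulation studies and adaptive Monte Carlo algorithms call for distributions on
$\B^d:=\{0,1\}^d$ that are easy to sample and have prescribed means and correlations.
The usual candidates are dichotomized normal vectors \citep{emrich} and chains of
regressions with linear \citep{qaqish} or logistic link \citep{farrell}.
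\citet[Theorem 3.2]{schaefer} states that a chain of generalized linear regressions,
with $d(d+1)/2$ parameters, attains all feasible moments. This already fails for $d=4$,
as we show in Proposition~\ref{prop:four}.

Three remedies preserve sequential sampling and point-wise evaluation: we may reorder the
variables, add interactions to the predictors, or mix several chains. Counting parameters
gives no reason why a modest use of these should not suffice. In the other direction,
Carath\'eodory's theorem shows that $d(d+1)/2+1$ point masses always suffice
\citep[see][Proposition D.7]{wong}.

This paper determines the cost of exact matching in high dimensions. A mixture of
logistic chains needs of order $d^2/\log d$ components, whatever their orders. In the
worst case, a whole chain is thus worth only about $\log d$ point masses, and a
dichotomized normal vector is worth two. Predictors of fixed degree $k$ raise the worth
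of a chain to order $(\log d)^k$. A single chain with a given link needs degree
$(2+o(1))\log_2d$. Each lower bound comes with a matching construction, and the hard
targets have means $1/2+o(1)$ and correlations $o(1)$.

\citet{chaganty} study the range of the normal and linear models. \citet{janzing} show
that a given distribution may need predictors of high degree in an unfavourable order,
and \citet{biswal} discuss the choice of order for Ising models. Here the order is free,
and so is the distribution apart from its first two moments. The closest work in method
is \citet{montufar}, who bounds the size of mixtures representing an exponential family
by covering faces of its moment polytope with supports of components. We adopt this
principle. The main task is to find a face with nearly $d^2$ independent vertices that
looks random in every order of the variables. We know of no earlier lower bounds growing
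with $d$ for the problems solved here.

Section~\ref{sec:prelim} introduces the families. Section~\ref{sec:complete} states the
two theorems and proves the upper bounds. In Section~\ref{sec:face} we construct the
face, and in Section~\ref{sec:lower} we derive the lower bounds and discuss their scope.

\section{Preliminaries on moments and parametric families}\label{sec:prelim}
We write $\log$ for the natural logarithm and set $n:=d(d+1)/2$. The means and
correlations of a distribution $\pi$ on $\B^d$ are encoded in its cross-moment matrix
$M^\pi:=\sum_\gamma\pi(\gamma)\gamma\gamma\T$. These matrices form an $n$-dimensional
polytope $\Pol$, whose interior points we call \emph{strictly feasible}.

\begin{definition}
A family $\mathcal F$ of distributions on $\B^d$ is \emph{complete} if every strictly
feasible matrix equals $M^q$ for some $q\in\mathcal F$. We denote by $K(\mathcal F)$ the
least $K$ such that the mixtures of $K$ members of $\mathcal F$ form a complete family.
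\end{definition}

\subsection{Conditionals families}
A \emph{link} is a continuous non-decreasing function $\mu\colon\R\to[0,1]$ with limits
$0$ and $1$ which increases strictly where $0<\mu<1$. It has a continuous inverse on
$(0,1)$. The logistic, probit and truncated linear functions are links.

\begin{definition}
Given a permutation $\sigma$, links $\mu_i$ and polynomials $f_i$ of degree at most $k$,
the equations
\[
q(\gamma_{\sigma(i)}=1\mid\gamma_{\sigma(1)},\dots,\gamma_{\sigma(i-1)})
=\mu_i[f_i(\gamma_{\sigma(1)},\dots,\gamma_{\sigma(i-1)})],\qquad i=1,\dots,d,
\]
define a \emph{chain of degree $k$}. We write $\Q_k^\mu$ for the chains with $\sigma$
the identity and all $\mu_i=\mu$. We write $\overline\Q_k^\mu$ for the closure of the
set of chains with arbitrary $\sigma$ and all $\mu_i=\mu$, and $\overline\Q_k$ for the
closure of the set of all chains of degree $k$.
\end{definition}
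Thus $\Q_1^\mu$ is the $\mu$-conditionals family of \citet{schaefer}.

\begin{proposition}\label{prop:four}
For $d=4$, the family $\Q_1^\mu$ is not complete for any link $\mu$.
\end{proposition}
\begin{proof}
Give weight $3/4$ to the uniform distribution on $\{1000,0100,0010,1111\}$ and weight
$1/4$ to the product distribution with the same means. The mixture is strictly positive,
so its matrix is strictly feasible. For distinct $i,j\leq3$ we have $m_{ii}=1/2$,
$m_{ij}=m_{44}=1/4$ and $m_{i4}=7/32$.

Suppose $q\in\Q_1^\mu$ has these moments. For $i\leq3$, the variable $\gamma_i$ is
uncorrelated with the affine function $f_i$, so $\operatorname{Cov}[\mu(f_i),f_i]=0$.
By monotonicity, $\mu(f_i)$ is almost surely constant. Hence the first three variables
are independent and $q(\gamma_{1:3}=111)=1/8$. However,
$q(\gamma_{1:3}=111)\geq m_{44}-\sum_{i\leq3}(m_{44}-m_{i4})=5/32$.
\end{proof}
The gap in \citet{schaefer} lies in Lemma 3.4, where a positive Jacobian is taken to
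imply that the moment map is onto a box.

\subsection{The Gaussian copula family}
\begin{definition}
Let $\xi$ be standard normal in $\R^d$. The family $\G$ consists of the distributions of
$(\mathbf 1\{v_i\T\xi\leq a_i\})_{i\leq d}$ with linearly independent unit vectors $v_i$
and real $a_i$.
\end{definition}
Its closure $\overline\G$ is obtained by allowing arbitrary unit vectors and
$a_i\in[-\infty,\infty]$, since the distribution depends continuously on the parameters
in this compact set.

\section{Complete families}\label{sec:complete}
\begin{theorem}\label{thm:mix}
For every fixed $k\geq1$ there is $c_k>0$ such that, for all sufficiently large $d$ and
every link $\mu$,
\[
c_k\frac{d^2}{(\log d)^k}\leq K(\overline\Q_k)\leq K(\Q_k^\mu)
\leq k!\,\frac{d(d+1)}{(\log d)^k}+d.
\]
Moreover, $K(\G)$ and $K(\overline\G)$ both equal $(1/4+o(1))d^2$.
\end{theorem}

\begin{theorem}\label{thm:degree}
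Let $\mu$ be a link. The family $\Q_k^\mu$ is complete if
$k\geq\lfloor\log_2[d(d+1)]\rfloor$. For all sufficiently large $d$, the family
$\overline\Q_k^\mu$ is not complete if
\[
k\leq2\log_2d-8\log_2\log d-2.
\]
\end{theorem}

The upper bounds rest on an interpolation lemma. We call $W\subseteq\B^d$
\emph{$k$-free} if, for every $i$, every real function on the prefixes
$\{\gamma_{1:i}\colon\gamma\in W\}$ agrees with a polynomial of degree at most $k$.
That degree $\log_2|W|$ suffices for interpolation is known \citep[see][]{moran}. We use
the heavy and light edges of \citet{sleator} to treat small $k$ as well.

\begin{lemma}\label{lem:free}
Every non-empty $V\subseteq\B^d$ has a $k$-free subset with at least $(\log|V|)^k/k!$
elements. If $k\geq\lfloor\log_2|V|\rfloor$, then $V$ itself is $k$-free.
\end{lemma}
\begin{proof}
Arrange the prefixes of $V$ in a binary tree. At a node with two children, call the edge
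to the child with fewer leaves light, breaking ties arbitrarily. All other edges are
heavy. Let $V_k$ be the set of leaves whose path has at most $k$ light edges. A light
edge at least halves the number of leaves, so $V_k=V$ for $k\geq\lfloor\log_2|V|\rfloor$.

For a prefix $y$ of $V_k$, let $f_y(\gamma)$ be the product of the indicators
$\mathbf 1\{\gamma_j=y_j\}$ over the positions $j$ of its light edges. This has degree at
most $k$. Order the prefixes of length $i$ lexicographically, heavy before light. Then
$f_y(y)=1$, and $f_y(y')=0$ if $y'$ precedes $y$. The evaluation matrix is triangular, so
$V_k$ is $k$-free.

We show $|V_k|\geq\psi_k(|V|)$ with $\psi_k(t):=\sum_{j=0}^k(\log t)^j/j!$ by induction
over $|V|$. The cases $|V|=1$ and $k=0$ are clear. Otherwise the first branching splits
$V$ into parts of sizes $a\geq b$, and $|V_k|\geq\psi_k(a)+\psi_{k-1}(b)$. Since
$\psi_k'(t)=\psi_{k-1}(t)/t$ is non-increasing for $t\geq1$, we have
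$\psi_k(a+b)-\psi_k(a)\leq b\psi_k'(b)=\psi_{k-1}(b)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:mix} and \ref{thm:degree}]
Let $M$ be strictly feasible. By Steinitz's theorem, an interior point of the convex hull
of a set in $\R^n$ is interior to the hull of at most $2n$ of its points. Hence there are
a set $V\subseteq\B^d$ with $|V|\leq d(d+1)$, a closed ball $U$ around $M$, and an affine
map $A\mapsto\pi_A$ on $U$ such that $\pi_A$ has support $V$ and cross-moment matrix $A$.

Partition $V$ into $k$-free blocks. One block suffices if
$k\geq\lfloor\log_2[d(d+1)]\rfloor$. In general, remove blocks by Lemma~\ref{lem:free}
until fewer than $d$ points remain, and then use singletons. This takes at most
$k!\,d(d+1)/(\log d)^k+d$ blocks.

For each block $W$, truncate the sequential conditional probabilities of
$\pi_A(\cdot\mid W)$ to $[\delta,1-\delta]$, apply $\mu^{-1}$ and interpolate by a fixed
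linear rule. This gives a member of $\Q_k^\mu$ which is continuous in $A$. Coupling
coordinate by coordinate shows that it is within total variation distance $d\delta$ of
$\pi_A(\cdot\mid W)$. Mix these chains with weights $\pi_A(W)$, and let $\Psi(A)$ be the
cross-moment matrix of the mixture. For small $\delta$, the continuous map
$A\mapsto M+A-\Psi(A)$ sends $U$ into itself. By Brouwer's theorem it has a fixed point,
at which $\Psi(A)=M$.

For $\G$, let $M_0$ be the matrix of the uniform distribution. The family $\G$ attains a
neighbourhood of $M_0$, because the thresholds and the pairwise latent correlations
depend continuously on the target and the latent correlation matrix at $M_0$ is the
identity. Write $M=\varepsilon M_0+(1-\varepsilon)M_1$ with $\varepsilon>0$ and
$M_1\in\Pol$. By Carath\'eodory's theorem, $M_1$ is attained by a mixture of
$\lceil(n+1)/2\rceil$ distributions with at most two atoms. Each of these lies in
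$\overline\G$: take $v_i=\pm v$, with infinite thresholds where the atoms agree.
Approximate them by members of $\G$ and correct the error by moving $M_0$. This yields
$K(\G)\leq\lceil(n+1)/2\rceil+1$.
\end{proof}

\section{A random face of the moment polytope}\label{sec:face}
For $w\in\Z^{d+1}$, let
\[
\ell(\gamma):=w_0+\textstyle\sum_{i=1}^dw_i\gamma_i,\qquad
S:=\{\gamma\in\B^d\colon\ell(\gamma)=0\}.
\]
The matrix $M^\pi$ determines $\E_\pi\ell^2$. Therefore, \emph{a distribution that shares
its cross-moment matrix with a distribution on $S$ is itself concentrated on $S$.}

Put $s(\gamma):=(1,2\gamma_1-1,\dots,2\gamma_d-1)$ and
$z:=(2w_0+\sum_{i\geq1}w_i,w_1,\dots,w_d)$, both indexed by $0,\dots,d$. Then
$2\ell(\gamma)=z\T s(\gamma)$, so $S$ is the set of perfect partitions of the numbers
$z_i$. For a parameter $N\in[d^2/(\log d)^5,d^3]$, we draw $w$ with probability
proportional to
\[
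\exp(-\|z\|_1/L),\qquad L:=2^d/(N\sqrt{\pi d}).
\]
Let $\Pb_0$ make the $z_i$ independent with $\Pb_0(z_i=t)\propto e^{-|t|/L}$ on $\Z$. Our
law $\Pb$ is $\Pb_0$ conditioned on $\sum_iz_i$ being even, and $\Pb\leq2\Pb_0$ because
$\E_0(-1)^{z_i}>0$.

Poisson limits for random number partitioning are due to \citet{bcp} and \citet{bcmn},
who use factorial moments of fixed order. To deal with all orders of the variables at
once, we need moments of growing order with very small errors. We obtain these from a
Poisson process with a random intensity.

We call a quantity \emph{moderate} if it is at most $\exp[(\log d)^{O(1)}]$, and
\emph{negligible} if its modulus is at most $\exp(-d^c)$ for some $c>0$ and all large
$d$. The product of the two is negligible. Throughout, $r\leq(\log d)^C$ for a fixed $C$,
and all bounds are uniform in $r$. In particular, $(2^d/L)^r$ and $2^{r^2}$ are moderate.

\subsection{Comparison with a Poisson process}
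If $x_1,\dots,x_r\in\B^d$ are affinely independent, then for all $y\in\Z^r$
\begin{equation}\label{eq:atom}
\Pb[\ell(x_1)=y_1,\dots,\ell(x_r)=y_r]\leq L^{-r}.
\end{equation}
Indeed, the equations determine $r$ of the $z_i$ from the others, and
$\Pb_0(z_i=t)\leq\tanh[1/(2L)]\leq1/(2L)$. The next lemma uses a crude form of an
estimate by \citet{odlyzko}.

\begin{lemma}\label{lem:general}
The expected number of affinely dependent $r$-tuples of distinct points of $S$ is
negligible.
\end{lemma}
\begin{proof}
Such a tuple has a maximal independent subtuple $x_1,\dots,x_t$ whose affine hull contains
a further vertex $\sum_a\alpha_ax_a$ of the cube, where $\sum_a\alpha_a=1$. The vector
$\alpha$ has at least two non-zero entries. It solves a non-singular $t\times t$ system
with binary coefficients and right-hand side, so it belongs to a fixed list of at most
$2^{t^2+t}$ vectors.

For fixed $\alpha$ and independent uniform $x_a$, each coordinate of $\sum_a\alpha_ax_a$
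lies in $\B$ with probability at most $3/4$, since two non-zero coefficients produce at
least three distinct sums. Hence there are at most $2^{t^2+t}(3/4)^d2^{dt}$ possible
subtuples. Each lies in $S$ with probability at most $L^{-t}$, and its hull contains at
most $2^t$ vertices. The expected number is therefore at most
$\sum_{t<r}2^{r+tr+t^2+t}(2^d/L)^t(3/4)^d$.
\end{proof}

Set $\Delta:=\lfloor L\exp(-d^{1/4})\rfloor$ and define the random measure
\[
\nu(\gamma):=\mathbf 1\{|\ell(\gamma)|\leq\Delta\}/(2\Delta+1).
\]

\begin{lemma}\label{lem:transfer}
Let $\mathcal A$ be an event whose complement has negligible probability. Uniformly over
deterministic $F\colon(\B^d)^r\to[-1,1]$, the difference
\[
\E\sum_{\substack{x_1,\dots,x_r\in S\\ \text{distinct}}}F(x_1,\dots,x_r)
-\E\Big[\mathbf 1_{\mathcal A}\sum_{x_1,\dots,x_r\in\B^d}F(x_1,\dots,x_r)
\prod_{a=1}^r\nu(x_a)\Big]
\]
is negligible.
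\end{lemma}
\begin{proof}
We first omit $\mathbf 1_{\mathcal A}$. For a given tuple, let $X$ be the matrix with rows
$(1,x_a\T)$. A tuple of distinct points has weight $\Pb(Xw=0)$ in the first term. In the
second term, the weight of a tuple is the average of $\Pb(Xw=y)$ over
$y\in\{-\Delta,\dots,\Delta\}^r$. We distinguish three cases.

Suppose $X$ has rank $t<r$. Lemma~\ref{lem:general} deals with the first term. In the
second, there are at most $2^{r+tr+dt}$ such tuples, each of weight at most
$\Delta^{-1}L^{-t}$. The total is negligible because $\Delta$ is exponentially large.

Suppose $X$ has rank $r$ but $X\Z^{d+1}\neq\Z^r$. Then its rows are dependent modulo a
prime which divides all $r\times r$ minors and is thus at most $r!$. Over any field, a
subspace of dimension $j$ contains at most $2^j$ binary vectors. These tuples therefore
form a fraction at most $r!\,2^{r-d}$ of all tuples, and by \eqref{eq:atom} they
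contribute negligibly to both terms.

Suppose finally that $X\Z^{d+1}=\Z^r$, and let $Y$ be a non-singular $r\times r$
submatrix. Take an integer solution of $Xv=y$ and reduce its entries outside $Y$ modulo
$|\det Y|\leq r!$. Since $(\det Y)\Z^r\subseteq Y\Z^r$, the other entries can be adjusted
to give an integer solution again. By Cramer's rule, $\|v\|_1/\Delta$ is now moderate.
Translating $w$ by $v$ changes $\|z\|_1$ by at most $2\|v\|_1$, so
\[
e^{-2\|v\|_1/L}\leq\Pb(Xw=y)/\Pb(Xw=0)\leq e^{2\|v\|_1/L}.
\]
As $\Delta/L$ is negligible, \eqref{eq:atom} shows that the total difference over these
tuples is negligible.

These bounds also show that $\E\,\nu(\B^d)^{2r}$ is moderate. By the Cauchy--Schwarz
inequality, inserting $\mathbf 1_{\mathcal A}$ has a negligible effect.
\end{proof}

We next show that $\nu$ is well spread. Write $\bar\nu:=\nu/\nu(\B^d)$ and
$\chi_I:=\prod_{i\in I}s_i$ for $I\subseteq\{1,\dots,d\}$. A \emph{cell} is a subcube
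obtained by fixing any
\[
m:=\lfloor2\log_2d-8\log_2\log d\rfloor
\]
coordinates. Note that $N2^{-m}\geq(\log d)^3$.

\begin{lemma}\label{lem:regular}
There is an event $\mathcal A$, whose complement has negligible probability, on which
\begin{align}
\nu(C)&=(1+o(1))N2^{-m}\quad\text{uniformly over all cells }C,\label{eq:cell}\\
\textstyle\sum_{|I|\leq r}(\E_{\bar\nu}\chi_I)^2&\leq2d^{1/3}.\label{eq:fourier}
\end{align}
In particular, $\nu(\B^d)=(1+o(1))N$ on $\mathcal A$.
\end{lemma}
\begin{proof}
We may assume $r\geq m$. By Fourier inversion,
\[
\nu(\gamma)=\frac1\pi\int_{-\pi/2}^{\pi/2}D(\theta)e^{\mathrm i\theta z\T s(\gamma)}\,d\theta,
\qquad D(\theta):=\frac{\sin[(2\Delta+1)\theta]}{(2\Delta+1)\sin\theta},
\]
and $\int|D|=O(\Delta^{-1}\log\Delta)=O(d/\Delta)$. Split $\nu=\nu_0+\nu_1$, where $\nu_0$
is the integral over $|\theta|\leq\theta_0:=d^{-1/3}/L$.

For $\theta_0\leq|\theta|\leq\pi/2$ and large $d$, summing the geometric series gives
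\[
\E_0\cos(2\theta z_i)=\big(1+\sin^2\theta/\sinh^2[1/(2L)]\big)^{-1}\leq(1+d^{-2/3})^{-1}.
\]
Hence $\E_0|\cos\theta z_i|\leq(\E_0\cos^2\theta z_i)^{1/2}\leq\exp(-d^{-2/3}/8)$. The sum
over $\gamma$ factorizes, with a factor $\cos\theta z_i$ for each
$i\in\{1,\dots,d\}\setminus I$. For $|I|\leq r$ we thus obtain
\[
\textstyle\E_0\big|\sum_\gamma\nu_1(\gamma)\chi_I(\gamma)\big|
\leq O(2^dd/\Delta)\exp(-d^{1/3}/16),
\]
which is negligible. The number of sets $I$ is moderate. Outside an event of negligible
probability, we therefore have
\[
\textstyle\sum_{|I|\leq r}\big|\sum_\gamma\nu_1(\gamma)\chi_I(\gamma)\big|\leq1,\qquad
\max_i|z_i|\leq Ld^{1/10},\qquad\sum_iz_i^2=(2+o(1))dL^2.
\]
Here we used Markov's inequality, the exponential tails of the $z_i$, and Hoeffding's
inequality for $\min\{z_i^2/L^2,d^{1/5}\}$ with deviation $d^{9/10}$. These conditions
define $\mathcal A$.

Let $C$ fix the coordinates in $J$. Expanding its indicator in the $\chi_I$ gives
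$|\nu_1(C)|\leq2^{-m}$. With $a:=z_0+\sum_{i\in J}s_iz_i$, which is constant on $C$,
\[
\nu_0(C)=\frac{2^{d-m}}\pi\int_{-\theta_0}^{\theta_0}D(\theta)\cos(\theta a)
\prod_{i\geq1,\ i\notin J}\cos(\theta z_i)\,d\theta.
\]
On this range, $\theta\Delta$, $\theta a$ and all $\theta z_i$ tend to zero uniformly. The
integrand is $(1+o(1))\exp[-(1+o(1))dL^2\theta^2]$, so the integral is
$(1+o(1))\sqrt{\pi/d}/L$. This proves \eqref{eq:cell}.

Finally, $|\nu_0(\gamma)|\leq2\theta_0/\pi$, and Parseval's identity yields
\[
\textstyle\sum_I\big[\sum_\gamma\nu_0(\gamma)\chi_I(\gamma)\big]^2
\leq(2^{d+1}\theta_0/\pi)^2=(4/\pi)d^{1/3}N^2.
\]
Adding $\nu_1$ and normalizing gives \eqref{eq:fourier}.
\end{proof}

\subsection{Marginals and linear independence}
Let $\phi(\gamma):=n^{-1/2}(\chi_I(\gamma))_{1\leq|I|\leq2}$, which is a unit vector in
$\R^n$. The vector $\E_\pi\phi$ and the matrix $M^\pi$ determine each other.

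\begin{proposition}\label{prop:face}
The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Every cell contains $(1+o(1))N2^{-m}$ points of $S$. In particular,
$|S|=(1+o(1))N$.
\item[(b)] If $N=d^3$, the vectors $\phi(x)$, $x\in S$, span a space of dimension
$(1-o(1))n$.
\item[(c)] If $N=d^2/(\log d)^5$, these vectors are linearly independent.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:transfer} with the event $\mathcal A$ of Lemma~\ref{lem:regular}.

(a) Let $\lambda:=N2^{-m}$, $p:=2\lceil(\log d)^2\rceil$ and $Z:=|S\cap C|$ for a cell
$C$. The polynomial $(Z/\lambda-1)^p$ is a combination of falling factorials of $Z$ with
moderate coefficients. Up to a negligible error, its expectation therefore equals
$\E[\mathbf 1_{\mathcal A}(Y/\lambda-1)^p]$, where $Y$ is Poisson with mean $\nu(C)$ given
$w$. A Poisson variable satisfies $\|Y-\E Y\|_p=O(\sqrt{p\,\E Y}+p)$. Since $p=o(\lambda)$,
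equation \eqref{eq:cell} gives $\E(Z/\lambda-1)^p\leq\varepsilon^p$ for some
$\varepsilon=o(1)$. Thus $|Z/\lambda-1|>\sqrt\varepsilon$ has probability at most
$\varepsilon^{p/2}$, while there are at most $(2d)^m=e^{O(p)}$ cells.

(b) Let $G$ be the Gram matrix of the $\phi(x)$, $x\in S$. A non-empty set is the
symmetric difference of at most $2d$ ordered pairs $(I,J)$ with $1\leq|I|,|J|\leq2$. By
\eqref{eq:fourier},
\[
\textstyle\E_{\bar\nu\otimes\bar\nu}[\phi(x)\T\phi(y)]^2
=n^{-2}\sum_{I,J}(\E_{\bar\nu}\chi_I\chi_J)^2\leq n^{-1}+4d^{4/3}n^{-2}=(1+o(1))/n.
\]
Hence $\E\tr G^2\leq(1+o(1))(N+N^2/n)=(1+o(1))N^2/n$, and similarly
$\E|S|^2=(1+o(1))N^2$. The variable $\tr G^2-|S|^2/n$ is non-negative because $G$ has
trace $|S|$ and rank at most $n$, and its mean is $o(N^2/n)$. With probability tending to
one, we conclude that $\operatorname{rank}G\geq|S|^2/\tr G^2=(1-o(1))n$.

(c) Now let $p:=2\lceil\frac32\log_2d\rceil$ and $\eta:=4p/\sqrt n$. Bonami's inequality
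states that $\|f\|_t\leq(t-1)\|f\|_2$ under the uniform distribution, for $t\geq2$ and
polynomials $f$ of degree at most two \citep[Theorem 9.21]{odonnell}. Take $f=u\T\phi$,
expand $f^p$ in the $\chi_I$ and apply the Cauchy--Schwarz inequality with
\eqref{eq:fourier} for $r=2p$. On $\mathcal A$, this gives
\begin{equation}\label{eq:moment}
\E_{\bar\nu}(u\T\phi)^p\leq\sqrt2\,d^{1/6}\|f\|_{2p}^p\leq(\eta|u|)^p
\qquad\text{for all }u\in\R^n.
\end{equation}

Consider a connected multigraph with $v$ vertices, even degrees and at most $p$ edges.
Attach to each vertex $a$ an independent $x_a\sim\bar\nu$ and a function $|g_a|\leq1$, and
to each edge $e$ a matrix $A_e$ of operator norm at most one. We claim that
\begin{equation}\label{eq:graph}
\Big|\E\prod_ag_a(x_a)\prod_{e=(a,b)}\phi(x_a)\T A_e\phi(x_b)\Big|\leq\eta^{2(v-1)}.
\end{equation}
We use induction over $v$, the case $v=1$ being trivial. Absorb all loops into the $g_a$.
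If some vertex $a$ now has degree two, integrate over $x_a$. By \eqref{eq:moment}, the
matrix $\E_{\bar\nu}(g_a\phi\phi\T)$ has norm at most $\eta^2$. The two edges at $a$ thus
merge into one, and we gain a factor $\eta^2$. Otherwise all degrees are at least four and
there are at least $2v$ edges. Each edge factor has $L^p$ norm at most $\eta$ by
\eqref{eq:moment}, so H\"older's inequality gives the bound $\eta^{2v}$. This proves
\eqref{eq:graph}.

Expand $\tr(G-\mathrm{Id})^p$ as a sum over closed walks in $S$ whose consecutive points
differ, and group the walks by their pattern of coincidences. There are at most $p^p$
patterns. A pattern with $v$ distinct points defines a multigraph as above, with $p$ edges
and no loops. Put $\beta:=2N\eta^2$, so that $p^2\beta=O(1/\log d)$. Up to a negligible
error, the expected contribution of the pattern is at most
\[
(2N)^v\eta^p\leq\beta^{p/2}\quad\text{if }v\leq p/2,\qquad
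(2N)^v\eta^{2(v-1)}\leq2N\beta^{p/2}\quad\text{if }v>p/2,
\]
by H\"older's inequality and \eqref{eq:graph}, respectively. Since $2^p\geq d^3$,
\[
\E\tr(G-\mathrm{Id})^p\leq2N(p^2\beta)^{p/2}+o(1)\leq2N2^{-p}+o(1)=o(1).
\]
The trace is non-negative, and it is at least one if $G$ is singular.
\end{proof}

\section{Cross-moment matrices beyond reach}\label{sec:lower}
\subsection{Distributions concentrated on the face}
The following result explains why a chain cannot use most of its parameters on $S$. Its
first $O(\log d)$ conditionals produce few possible sets of prefixes, and none of these
fits a large part of $S$.

\begin{proposition}\label{prop:support}
Fix $k\geq1$ and let $N=d^3$. With probability tending to one, every member of
$\overline\Q_k$ concentrated on $S$ has $O_k((\log d)^k)$ atoms, and every member of
$\overline\G$ concentrated on $S$ has at most two atoms.
\end{proposition}
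\begin{proof}
Set $h:=\lceil16\log_2d\rceil$, $b:=\sum_{j=0}^k\binom hj$ and $g:=64b$. By
Lemma~\ref{lem:general}, we may assume that any $g$ or fewer points of $S$ are affinely
independent.

Every $q\in\overline\Q_k$ is a limit of chains with a common order $\sigma$. Let $P_i$ be
the set of prefixes of length $i$, in this order, that have positive probability under
$q$. For $y\in P_{i-1}$, let $c(y)$ be the conditional probability that the next variable
equals one. The conditionals of the approximating chains converge to $c$ on $P_{i-1}$.
Links are monotone, so far along the sequence the predictor is strictly smaller at every
$y$ with $c(y)=0$ than at every $y$ with $c(y)>0$. Hence $\{c>0\}=P_{i-1}\cap\{f>0\}$ for
some polynomial $f$ of degree at most $k$. The same holds for $\{c<1\}$.

Put $Y_0:=P_0$. Let $Y_i$ consist of the lexicographically first $g$ elements of $P_i$
that extend an element of $Y_{i-1}$, or of all of them if there are fewer. Every prefix has
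an extension, so either $|Y_h|=g$ or $Y_h=P_h$. In both cases, if $q$ has at least $g$
atoms, then at least $g$ of them lie in the cylinder
\[
C:=\{\gamma\colon(\gamma_{\sigma(1)},\dots,\gamma_{\sigma(h)})\in Y_h\},
\qquad|C|\leq g2^{d-h}.
\]

We count the cylinders that arise from all of $\overline\Q_k$. As $f$ ranges over a vector
space of dimension at most $b$, the sets $\{f>0\}$ have VC dimension at most $b$. By the
lemma of \citet{sauer}, they cut out at most $(eg/b)^b$ subsets of any set with at most $g$
points. Given $Y_{i-1}$, there are thus at most $(64e)^{2b}\leq2^{g/4}$ possibilities for
$Y_i$. So $C$ belongs to a deterministic list of at most $d^h2^{gh/4}$ cylinders. By
\eqref{eq:atom}, a given cylinder contains $g$ affinely independent points of $S$ with
probability at most
\[
\binom{g2^{d-h}}{g}L^{-g}\leq\big(e\sqrt\pi\,d^{7/2}2^{-h}\big)^g\leq2^{-3gh/4}.
\]
Since $d^h2^{-gh/2}\to0$, the first statement follows.

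Now let $q\in\overline\G$ be concentrated on $S$. If at most one distinct hyperplane occurs
among the $\{v_i\T\xi=a_i\}$ with finite $a_i$, then $q$ has at most two atoms. Otherwise a
generic line crosses two different hyperplanes in succession. The three open regions along
it give atoms $x,y,x'$ such that $x$ and $x'$ differ from $y$ on disjoint non-empty sets of
coordinates. Then $x+x'-y$ is a fourth vertex of the cube, and it lies in $S$ because
$\ell$ is affine. This contradicts affine independence.
\end{proof}

\subsection{The lower bounds}
For a given $S$, let $\mathcal U$ be the set of distributions on $S$ whose weights differ
from $1/|S|$ by less than $1/(d|S|)$. By Proposition~\ref{prop:face}(a), their means are
$1/2+o(1)$ and their correlations are $o(1)$.

The families $\overline\Q_k$, $\overline\Q_k^\mu$ and $\overline\G$ are compact, and so are
their mixtures with a given number of components. If such a family misses $M^\pi$, it
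misses a neighbourhood of $M^\pi$, and hence a non-empty open set of strictly feasible
matrices. It therefore suffices to find one $\pi\in\mathcal U$ whose matrix is missed.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:mix}]
Take $N=d^3$ and fix $S$ as in Propositions \ref{prop:face} and \ref{prop:support}. Let
$\rho=(1-o(1))n$ be the dimension of the span of $\phi(S)$. The convex set
$\{\E_\pi\phi\colon\pi\in\mathcal U\}$ spans this space, so it is not covered by the
finitely many subspaces spanned by fewer than $\rho$ elements of $\phi(S)$. Choose $\pi$
with $\E_\pi\phi$ outside all of them.

Every distribution with matrix $M^\pi$ is then concentrated on $S$ and has at least $\rho$
atoms. If it is a mixture, each component of positive weight is concentrated on $S$. By
Proposition~\ref{prop:support}, it needs at least $\rho/O_k((\log d)^k)$ components from
$\overline\Q_k$, or at least $\rho/2=(1/4-o(1))d^2$ components from $\overline\G$.
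\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:degree}]
The assumption means $k\leq m-2$. Take $N=d^2/(\log d)^5$ and fix $S$ as in
Proposition~\ref{prop:face}. Every cell meets $S$. For all $\pi\in\mathcal U$, all orders
$\sigma$ and all $y\in\B^{m-1}$, we therefore have
\[
c_{\sigma,\pi}(y):=\pi\big(\gamma_{\sigma(m)}=1\mid
(\gamma_{\sigma(1)},\dots,\gamma_{\sigma(m-1)})=y\big)\in(0,1).
\]
Consider the interaction of highest order,
\[
T_\sigma(\pi):=\textstyle\sum_{y\in\B^{m-1}}(-1)^{y_1+\dots+y_{m-1}}
\mu^{-1}[c_{\sigma,\pi}(y)].
\]
Rescaling one weight of $\pi$ and renormalizing changes exactly one term, and does so
strictly monotonically. The zero set of the continuous function $T_\sigma$ is thus closed
and nowhere dense in $\mathcal U$. We may choose $\pi\in\mathcal U$ with
$T_\sigma(\pi)\neq0$ for all $d!$ orders.

By Proposition~\ref{prop:face}(c), $\pi$ is the only distribution with matrix $M^\pi$. If
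it belonged to $\overline\Q_k^\mu$, then for some $\sigma$ the function
$\mu^{-1}\circ c_{\sigma,\pi}$ would be a limit of polynomials of degree at most $m-2$ on
$\B^{m-1}$. The alternating sum of such a polynomial vanishes, which would give
$T_\sigma(\pi)=0$.
\end{proof}

\subsection{Discussion}
The experiments of \citet{schaefer} favour the logistic conditionals family over the
Gaussian copula family. Measured by the number of components needed for completeness, its
advantage is a factor of order $\log d$, and every link has an advantage of this order. A
family $\Q_k^\mu$ that is complete without mixing has at least $d^{(2-o(1))\log_2d}$
coefficients, although for a given target our construction uses only $O(d^2)$ products of
indicators in each conditional.

Our results concern exact matching in the worst case. The open sets we exhibit lie near
the boundary of $\Pol$, and we give no lower bound on their size or on the approximation
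error. The upper bounds start from a sparse distribution with the required moments and do
not provide an efficient way to find one. The leading constant of $K(\overline\Q_k)$ and the
second-order term in Theorem~\ref{thm:degree} remain open.

\end{document}
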